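\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\allowdisplaybreaks
\newcommand{\R}{\mathbb{R}}
\newcommand{\drv}{\mathrm{d}}
\newcommand{\Int}{\operatorname{int}}
\newcommand{\per}{\mathrm{per}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{ass}{Assumption}[section]

\title{On the Generic Exactness of the Linear Programming Approach to Infinite Horizon Discounted Optimal Control Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A state constrained, infinite horizon discounted optimal control problem is known to have the same value as a primal-dual pair of infinite linear programs, provided that relaxed controls do not lower the cost. In the first part, we show that for generic dynamics this proviso can be deleted and the conclusion strengthened. The linear programs then give the infimum over piecewise constant controls whose trajectories stay in the interior of the constraint set and end in a periodic orbit, and this infimum is stable under model errors. No convexity, controllability or inward pointing condition is imposed on the dynamics, and the cost and the discount factor are arbitrary. The proof rests on a closing lemma for control systems, valid in the $C^\infty$ topology. In the second part, we apply the result to moment relaxations and show by examples that its exceptional sets cannot be removed.
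\end{abstract}

\section{Introduction}
\IEEEPARstart{W}{e} consider the problem of minimizing a discounted cost over an infinite horizon while keeping the state in a compact set. Replacing trajectories by their occupation measures turns this optimal control problem (OCP) into a linear program (LP), whose dual ranges over smooth subsolutions of the Hamilton--Jacobi--Bellman equation~\cite{Vinter,GQ09}. For polynomial data, both LPs can be approximated by semidefinite programs~\cite{LHPT}. Kamoutsi, Sutter, Mohajerin Esfahani and Lygeros~\cite[Thm.~III.1]{KSML} proved that the OCP and the two LPs have the same value if the data are Lipschitz, the discount factor exceeds the Lipschitz constant of the dynamics, and there is no \emph{relaxation gap}, that is, relaxed controls do not lower the cost.

The last hypothesis is the essential one. The LPs are known to compute the relaxed value~\cite{Vinter,Bernard,GQ13}, so the absence of a gap is equivalent to the conclusion. The usual sufficient conditions are convexity of the velocity sets and of the cost~\cite{Vinter}, or the existence of inward pointing velocities at the boundary~\cite{FR,Basco}. For finite horizons, Augier, Korda and Rios-Zertuche~\cite{AKR} show that it also suffices that the relaxed value be the same on the constraint set and on its interior. They construct a gap for a smooth controllable system in a ball~\cite{AKR2}, and ask whether gaps have any genericity or structural stability properties~\cite[Sec.~6]{AKR}.

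An infinite horizon brings a further obstacle. Ingalls, Sontag and Wang~\cite{ISW,ISW2} showed that a relaxed trajectory can be approximated on $[0,\infty)$ by ordinary ones, but in general not from the same initial state. A gap may therefore occur even if the optimal relaxed trajectory stays far from the boundary.

\textbf{Contribution.}
Theorem~\ref{thm:main} removes the no-gap hypothesis of~\cite{KSML} for a residual set of dynamics, with the constraint sets held fixed. It applies at any prescribed interior initial state and at almost all others, for all costs and discount factors at once. Genericity may be understood in a Lipschitz class or in $C^r$, $1\le r\le\infty$, and also within control-affine systems, even with a single input. The theorem has two further conclusions which, to our knowledge, are new for convex problems as well. The LP value is approached by eventually periodic processes, and it is continuous under uniformly small changes of the dynamics. In the other direction, Proposition~\ref{prop:gap} gives an open set of systems with a gap along a curve of initial states. So the hypothesis of~\cite{KSML}, which concerns all initial states, is not generic. Together these results answer the question of~\cite{AKR} in the discounted setting. Being generic, the theorem does not decide whether one given system has a gap.

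The main step is to construct, next to a suitable polynomial system, a second system which can follow every relaxed trajectory of the first with a uniform margin of controllability. We enlarge the input gain, as in the theory of chain control sets~\cite{CK}. This does not suffice along singular trajectories, so we also subtract from the dynamics a double Lie bracket, which small oscillations of the control can restore. The oscillations are analyzed with Goh's transformation~\cite{Goh}. The nondegeneracy that we need is related to the generic properties of singular trajectories in~\cite{BK,AG,CJT}. Its proof follows their method of counting conditions on jets, and borrows from~\cite{AG} the reduction to smooth controls.

\textbf{Basic definitions and notations.}
A subset of a completely metrizable space is \emph{residual} if it contains a countable intersection of open dense sets. The flow of a vector field $F$ is $e^{sF}$, and $[F,G]:=DG\,F-DF\,G$. For a diffeomorphism $h$ we put $h^*G:=(Dh)^{-1}G\circ h$ and $h_*:=(h^{-1})^*$, so that
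\begin{equation}\label{eq:ad}
(e^{sF})^*G=G+s[F,G]+\tfrac{s^2}{2}[F,[F,G]]+O(s^3).
\end{equation}
Covectors are row vectors. In $D^lF[G^j,\dots]$ the argument $G$ is repeated $j$ times. We use the following facts on semialgebraic sets~\cite{BCR}. They are finite unions of semialgebraic analytic submanifolds. Their projections are semialgebraic, of no larger dimension, and admit semialgebraic sections. The dimension of a set is at most that of a projection plus the largest dimension of a fibre. A semialgebraic map on such a submanifold is analytic on an open dense subset.

\section{Problem Statement}
Let $X\subset\R^n$ and $U\subset\R^\ell$, and let $\Omega$ be a closed ball with $X\subset\Int\Omega$. The data are the dynamics $f:\Omega\times U\to\R^n$, the running cost $g:\Omega\times U\to\R$ and the discount factor $\lambda$.

\begin{ass}[Control model]\label{ass:model}\
\begin{enumerate}[label=(H\arabic*)]
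\item $X$ and $U$ are nonempty and compact, and $\lambda>0$;
\item\label{H2} $f$ and $g$ are continuous, and $f$ is Lipschitz in $x$, uniformly in $u$.
\end{enumerate}
\end{ass}

We write $\mathfrak L$ for the space of dynamics satisfying~\ref{H2}, with the sup-norm. We extend $f$ and $g$ to $x\in\R^n$ by composing with the projection onto $\Omega$.

A \emph{relaxed control} is a measurable family $m=(m_t)_{t\ge0}$ of probability measures on $U$. Its trajectory $x(\cdot|x_0,m)$ and its cost are given by
\begin{gather*}
\dot x(t)=\int_U f(x(t),u)\,m_t(\drv u),\qquad x(0)=x_0,\\
\int_0^\infty e^{-\lambda t}\int_U g(x(t),u)\,m_t(\drv u)\,\drv t .
\end{gather*}
It is \emph{ordinary} if $m_t=\delta_{u(t)}$, and \emph{admissible} if $x(t)\in X$ for all $t\ge0$.

\begin{defn}
An ordinary control is \emph{eventually periodic} for $(f,x_0)$ if it is piecewise constant, its trajectory stays in $\Int X$, and the pair $(x(\cdot),u(\cdot))$ is periodic from some time on.
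\end{defn}

Such a control is described by finitely many values and switching times. Let $V_X^R(x_0)$, $V_X(x_0)$ and $V^{\per}_X(x_0)$ be the infima of the cost over admissible relaxed, admissible ordinary and eventually periodic controls, with $\inf\emptyset=+\infty$. The value of the OCP is $V_X(x_0)$.

Let $\mathcal V_1$ be the set of relaxed controls on $[0,1]$, with the bounded Lipschitz distance $\mathsf d_1\le2$ between the measures $\drv t\,m_t(\drv u)$. The set $\mathcal V$ of relaxed controls on $[0,\infty)$ carries the metric
\[
\mathsf d(m,m'):=\sum_{j\ge0}2^{-j-1}\mathsf d_1(m_{j+\cdot},m'_{j+\cdot}).
\]
We will use the following standard facts, which follow from~\cite{Warga} and Gronwall's inequality.
\begin{enumerate}[label=(C)]
\item\label{C} $\mathcal V_1$ and $\mathcal V$ are compact. The cost, and the trajectory in the topology of locally uniform convergence, depend continuously on $(f,x_0,m)\in\mathfrak L\times\R^n\times\mathcal V$.
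\end{enumerate}

In place of the hypothesis $V_X=V_X^R$ of~\cite{KSML}, we use conditions that involve neither $f$ nor $g$.

\begin{ass}[Constraint sets]\label{ass:sets}\
\begin{enumerate}[label=(H\arabic*),start=3]
\item\label{H3} $U$ has at least two points;
\item\label{H4} some smooth compactly supported vector field $\zeta$ satisfies $e^{s\zeta}(X)\subset\Int X$ for all $s>0$.
\end{enumerate}
\end{ass}

Condition~\ref{H4} holds for convex bodies and, more generally, for closures of bounded Lipschitz domains.

Throughout, $\mathfrak D$ is any one of the following completely metrizable spaces of dynamics:
\begin{enumerate}[label=(\roman*)]
\item for $1\le r\le\infty$, the maps whose $x$-derivatives up to order $r$ are continuous on $\Omega\times U$, with uniform convergence of each of these derivatives;
\item for $L>0$, the maps in $\mathfrak L$ with Lipschitz constant at most $L$, with the sup-norm;
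\item the maps in (i) or in (ii) that are affine in $u$.
\end{enumerate}

\section{Linear Programming Formulation}
For $\phi\in C^1(\R^n)$ let $A\phi:=\lambda\phi-\nabla\phi\cdot f$. The primal and dual LPs are
\begin{align*}
\mathcal J(x_0)&:=\inf_\mu\Big\{\int g\,\drv\mu:\int A\phi\,\drv\mu=\phi(x_0)\ \ \forall\phi\Big\},\\
\mathcal J^*(x_0)&:=\sup_\phi\{\phi(x_0):A\phi\le g\text{ on }X\times U\},
\end{align*}
where $\mu$ ranges over finite nonnegative Borel measures on $X\times U$ and $\phi$ over $C^1(\R^n)$. The \emph{occupation measure} of an admissible relaxed control is the image of $e^{-\lambda t}\drv t\,m_t(\drv u)$ under $(t,u)\mapsto(x(t),u)$. Integrating the derivative of $e^{-\lambda t}\phi(x(t))$ shows that it is primal feasible. With weak duality this gives
\begin{equation}\label{eq:chain}
\mathcal J^*\le\mathcal J\le V_X^R\le V_X\le V_X^{\per}\quad\text{on }X.
\end{equation}

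\begin{thm}[Equivalence]\label{thm:main}
Let Assumption~\ref{ass:model} hold.
\begin{enumerate}[label=(\alph*)]
\item For every $f\in\mathfrak L$ we have $V_X^R=\mathcal J=\mathcal J^*$ on $X$.
\item Let Assumption~\ref{ass:sets} hold, and let $\nu$ be a finite Borel measure concentrated on $\Int X$. For every $f$ in a residual subset of $\mathfrak D$ there is a $G_\delta$ set $X_f\subset X$ with $\nu(X\setminus X_f)=0$ such that
\[
V_X^{\per}(x_0)=V_X(x_0)=\mathcal J(x_0)=\mathcal J^*(x_0)
\]
for all $x_0\in X_f$, all continuous $g$ and all $\lambda>0$.
\item For $f$ and $x_0$ as in (b), let $f_j\to f$ in $\mathfrak L$ and $x_j\to x_0$ in $X$. Then all five values in~\eqref{eq:chain}, formed with $f_j$ at $x_j$, converge to the common value in (b).
\end{enumerate}
\end{thm}

The choice $\nu=\delta_{x_0}$ treats a prescribed initial state. One may also add Lebesgue measure on $\Int X$ and atoms on a countable dense subset of $\Int X$. Then $X_f$ is residual and has full Lebesgue measure in $\Int X$.

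The new statements are (b) and (c), whose proof takes several steps. Part (a) contains~\cite[Thm.~III.1]{KSML} and is essentially known; see~\cite{Vinter,Bernard,GQ13}. We begin with a short proof of it, which uses Krylov's method of shaking the coefficients~\cite{Krylov}.

\begin{lem}[Relaxed value]\label{lem:dual}
Under Assumption~\ref{ass:model}, $V_X^R\le\mathcal J^*$ on $X$.
\end{lem}
\begin{proof}
Assume that $\mathcal J^*(x_0)<\infty$. For $\varepsilon>0$ put $g_\varepsilon:=g+\varepsilon^{-1}\min\{1,\operatorname{dist}(\cdot,X)\}$. Let $W_\varepsilon(y_0)$ be the infimum of
\[
\int_0^\infty e^{-\lambda t}g_\varepsilon(y(t)+b(t),u(t))\,\drv t
\]
over measurable $u(t)\in U$ and $|b(t)|\le\varepsilon$, where $\dot y=f(y+b,u)$ and $y(0)=y_0$. This function is bounded and upper semicontinuous.

Let $x(\cdot)$ be a trajectory of $f$ with a constant control $a$. For constant $b$, the curve $x(\cdot)-b$ solves the equation for $y$. Hence, for $|b|\le\varepsilon$ and $\tau>0$,
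\begin{multline*}
W_\varepsilon(x(0)-b)\le\int_0^\tau e^{-\lambda t}g_\varepsilon(x(t),a)\,\drv t\\
+e^{-\lambda\tau}W_\varepsilon(x(\tau)-b).
\end{multline*}
Integrate in $b$ against a mollifier supported in $\{|b|\le\varepsilon\}$ and differentiate at $\tau=0$. The mollification $\phi_\varepsilon$ of $W_\varepsilon$ then satisfies $A\phi_\varepsilon\le g_\varepsilon$. Since $g_\varepsilon=g$ on $X\times U$, we get $\phi_\varepsilon(x_0)\le\mathcal J^*(x_0)$.

Consequently there are an initial state within $\varepsilon$ of $x_0$ and controls $(u_\varepsilon,b_\varepsilon)$ with penalized cost at most $\mathcal J^*(x_0)+\varepsilon$. Along a sequence $\varepsilon\to0$ we have $u_\varepsilon\to m$ in $\mathcal V$. By~\ref{C} and Gronwall's inequality, the trajectories converge locally uniformly to $x(\cdot|x_0,m)$. The penalty forces this limit to stay in $X$, and its cost is at most $\mathcal J^*(x_0)$.
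\end{proof}

Next, we single out a dense class of systems. For a tuple $F=(F_0,\dots,F_k)$ of polynomial vector fields, $k\ge1$, and for $v\in\R^k$, let
\[
G_v:=F_0+\sum_{j=1}^k v_jF_j,\qquad B_{i,v}:=[F_i,[F_i,G_v]].
\]
Both depend affinely on $v$.

\begin{defn}
The tuple $F$ is \emph{degenerate} if there are $v\in L^\infty([0,1],\R^k)$ and a solution of
\begin{equation}\label{eq:ham}
\dot x=G_v(x),\qquad\dot p=-p\,DG_v(x),\qquad p\ne0,
\end{equation}
on $[0,1]$ such that, almost everywhere,
\begin{equation}\label{eq:deg}
pF_i(x)=0,\qquad pB_{i,v}(x)=0,\qquad i=1,\dots,k.
\end{equation}
Otherwise it is \emph{nondegenerate}.
\end{defn}

\begin{lem}[Nondegeneracy]\label{lem:generic}
Let $d\ge N:=2n+k+2$. Nondegenerate tuples are dense among the tuples of degree at most $d$.
\end{lem}
\begin{proof}
In the space of $N$-jets of tuples at a point, we will find a semialgebraic set $\mathcal Z$ of codimension greater than $n$ such that every degenerate $F$ has its jet in $\mathcal Z$ at some $x\in\R^n$. This suffices. Indeed, for each $x$ the map from $F$ to its jet at $x$ is linear and onto. So the pairs $(F,x)$ with jet in $\mathcal Z$ have codimension greater than $n$, and their projection to the space of tuples has empty interior.

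The set $\mathcal Z$ is the union of the finitely many sets found in the cases below. Each is a projection of a semialgebraic set of jets and auxiliary parameters. Its codimension is at least the number of independent equations minus the number of parameters. Let $(x,p,v)$ satisfy~\eqref{eq:ham} and~\eqref{eq:deg}.

\emph{Nonconstant trajectories.}
Suppose that $x(\cdot)$ is not constant. We first replace the solution by an analytic one. Write~\eqref{eq:ham} as $\dot z=H(z,v)$ with $z=(x,p)$. Let $\Sigma$ be the semialgebraic set of pairs $(z,v)$ that satisfy~\eqref{eq:deg}, $p\ne0$ and $G_v(x)\ne0$. The set $T$ of times at which $(z(t),v(t))\in\Sigma$ has positive measure.

Choose a semialgebraic set $M$ of least dimension such that $T_M:=\{t\in T:z(t)\in M\}$ has positive measure. We may take $M$ to be an analytic submanifold. Almost every $t\in T_M$ is a non-isolated point of $T_M$ at which $\dot z=H(z,v)$ holds, and there $\dot z(t)$ is tangent to $M$. By minimality, the semialgebraic set
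\[
\{z\in M:\exists v,\ (z,v)\in\Sigma,\ H(z,v)\text{ is tangent to }M\}
\]
has the same dimension as $M$. On a nonempty open subset of $M$ we can therefore select such a $v$ analytically in $z$. An integral curve of $H(z,v(z))$ in $M$ gives an analytic solution of~\eqref{eq:ham} in $\Sigma$, on some time interval. We work with this solution.

\emph{Case 1: at some time, say $t=0$, some $F_i(x)$ with $i\ge1$ is linearly independent of $\dot x$.}
The parameters are $p(0)$ and $v(0),\dots,v^{(N-1)}(0)$, which makes $n+kN$ in all. Put $G:=G_{v(0)}$, and use the jets of $G,F_1,\dots,F_k$ as coordinates. For $2\le l\le N$, differentiate $pF_j=0$ exactly $l$ times and $pB_{i,v}=0$ exactly $l-2$ times at $t=0$. This gives
\begin{align*}
pD^lF_j[G^l]-pD^lG[G^{l-1},F_j]&=\cdots,\\
pD^lG[G^{l-2},F_i,F_i]-pD^lF_i[G^{l-1},F_i]&=\cdots,
\end{align*}
where $j=1,\dots,k$. The right-hand sides are polynomials in the parameters and in derivatives of order less than $l$. Since $p\neq0$ and $G,F_i$ are independent at $x(0)$, the $k+1$ linear forms $pD^lF_j[G^l]$ and $pD^lF_i[G^{l-1},F_i]$ are independent. So each order $l$ contributes $k+1$ independent equations. The codimension is at least $(k+1)(N-1)-n-kN=n+1$.

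\emph{Case 2: all $F_i(x)$ with $i\ge1$ are multiples of $\dot x$ at all times.}
Then $G:=G_{v(0)}$ is tangent to the curve and nonzero at $x(0)$, so the curve is locally an orbit of $G$. If $n\ge2$, differentiate $F_1\wedge G=0$ along this orbit. The $l$-th derivative contains $D^lF_1[G^l]\wedge G$, so it gives at least one equation on the derivatives of order $l$, for $1\le l\le N$. The only parameter is $v(0)$, and the codimension is at least $N-k>n$. If $n=1$, then $pF_1=0$ makes $F_1$ vanish on an interval, and the codimension is $N+1>n$.

\emph{Constant trajectories.}
Now let $x(t)\equiv x$, so that $G_{v(t)}(x)=0$ almost everywhere. Let $\rho$ be the rank of $F_1(x),\dots,F_k(x)$. By~\eqref{eq:deg}, $\rho<n$. Note that $D^2F_0$ enters $B_{i,v}$ only through the term $D^2F_0[F_i,F_i]$.

\emph{Case 3: $\rho=0$.} Then $F_0(x)=F_1(x)=0$, which has codimension $2n$.

\emph{Case 4: $\rho=k$.}
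Then $v$ is constant. The span of the covectors $p(t)$ is invariant under $DG_v(x)$, and it annihilates $F_i(x)$ and $B_{i,v}(x)$ for $i\ge1$. It contains an invariant subspace $P$ of dimension $q\in\{1,2\}$. The pair $(v,P)$ accounts for $k+q(n-q)$ parameters. There are $qk$ equations on $F_1(x),\dots,F_k(x)$ and $n$ equations on $F_0(x)$. The invariance of $P$ gives $q(n-q)$ equations on $DF_0(x)$. Since $F_1(x)\ne0$, the condition $PB_{1,v}(x)=0$ gives $q$ equations on $D^2F_0(x)$. The codimension is at least $n+(q-1)k+q>n$.

\emph{Case 5: $0<\rho<k$.}
Differentiating $pF_i=0$ gives $p\,DG_vF_i=0$. Fix a time at which this relation, $G_v(x)=0$ and~\eqref{eq:deg} all hold. The rank condition has codimension $(n-\rho)(k-\rho)$. The parameters are $v$ and the direction of $p$ in the annihilator of $F_1(x),\dots,F_k(x)$, which makes $k+n-\rho-1$. There are $n$ equations on $F_0(x)$. Using $\rho$ independent vectors $F_i(x)$, we get $\rho$ independent equations on $DF_0(x)$ and $\rho$ on $D^2F_0(x)$. Adding up, the codimension is at least
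\[
n+\rho+(n-\rho-1)(k-\rho-1)>n.\qedhere
\]
\end{proof}

We now introduce the perturbation
\[
G^\sigma_v:=G_v-\sigma^2\sum_{j=1}^kB_{j,v},\qquad\sigma>0 .
\]
An oscillation of the $i$-th input produces a drift along a nonnegative multiple of $B_{i,v}$. Once a multiple of $B_{i,v}$ has been subtracted, both signs become available.

\begin{lem}[Second order steering]\label{lem:steer}
Let $F$ be nondegenerate, and let $Q\subset\R^k$ be compact and convex. There are $c,C,\sigma_0>0$ with the following property. Let $0<\sigma<\sigma_0$, and let $x:[0,1]\to X$ solve $\dot x=G_v(x)$ with $v(t)\in Q$. Then there are $R\ge c\sigma^2$ and a continuous map $z\mapsto w^z\in L^\infty([0,1],\R^k)$ on $\{z\in\R^n:|z|\le R\}$ such that the solution of
\[
\dot x^z=G^\sigma_{v+w^z}(x^z),\qquad x^z(0)=x(0),
\]
satisfies $\|w^z\|_\infty+\|x^z-x\|_\infty\le C\sigma$ and
\begin{equation}\label{eq:onto}
|x^z(1)-x(1)-z|\le R/2 .
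\end{equation}
\end{lem}
\begin{proof}
The pairs $\xi=(x(0),v)$ in the statement form a compact set when $v$ carries the weak* topology. It therefore suffices to find constants that work on a neighborhood of a given pair $\xi_*$.

Let $\Phi(t)$ be the transition matrix from time $t$ to time $1$ of $\dot y=DG_v(x)y$. Along the trajectory of $\xi$, put
\[
a_i^\xi:=\Phi F_i,\qquad b_i^\xi:=\Phi B_{i,v},\qquad c_i^\xi:=\Phi[F_i,G_v].
\]
These functions of $t$ are uniformly bounded. They depend weak* continuously on $\xi$, because they are affine in $v(t)$, while $x(\cdot)$ and $\Phi(\cdot)$ depend continuously on $\xi$ in the sup-norm.

\emph{Step 1: amplitudes.}
The linear map
\[
(\alpha,\beta)\mapsto\sum_{i=1}^k\int_0^1(\alpha_ia_i^{\xi_*}+\beta_ib_i^{\xi_*})\,\drv t
\]
from $C([0,1])^{2k}$ to $\R^n$ is onto. Otherwise some covector $p_1\ne0$ would annihilate its range, and $p(t)=p_1\Phi(t)$ would satisfy~\eqref{eq:ham} and~\eqref{eq:deg}. Let $z\mapsto(\alpha^z,\beta^z)$ be a linear right inverse. Choose $R_*>0$ such that $|\beta_i^z|\le1$ for $|z|\le R_*$, and let $z$ range over this ball.

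Divide $[0,1]$ into $kM$ equal cells and label them cyclically by $1,\dots,k$. Let $i(t)$ be the label of the cell containing $t$. On a cell with label $i$ and left endpoint $t'$, put $\gamma^z:=k(1+\beta_i^z(t'))\in[0,2k]$. Define the affine map
\[
\Lambda^\xi(z):=\int_0^1\Big(\gamma^zb^\xi_{i(t)}+\sum_{j=1}^k(\alpha_j^za_j^\xi-b_j^\xi)\Big)\drv t .
\]
As $M\to\infty$, the function $\gamma^z\mathbf 1_{\{i(t)=j\}}$ tends weak* to $1+\beta_j^z$. Hence $\Lambda^{\xi_*}(z)\to z$, uniformly on the ball. For each large $M$ there is thus a neighborhood of $\xi_*$ on which
\begin{equation}\label{eq:Lambda}
|\Lambda^\xi(z)-z|\le R_*/4\quad\text{for all }|z|\le R_* .
\end{equation}

\emph{Step 2: signs.}
Divide each cell into $M$ equal pieces. On each piece take a symmetric trapezoidal function that vanishes at the endpoints and equals $1$ except on a fraction $1/M$ of the piece. On a cell $I$ with label $i$, consider the combinations $\theta$ of its $M$ trapezoids, with coefficients in $[-1,1]$, such that
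\begin{equation}\label{eq:cancel}
\int_I\theta\,c_i^\xi\,\drv t=0 .
\end{equation}
Their coefficient vectors form a nonempty polytope, cut out of a cube by $n$ linear equations. At a vertex, all but at most $n$ coefficients equal $\pm1$. Choose a vertex for every cell.

The resulting function $\theta$ on $[0,1]$ depends on $\xi$ but not on $z$. It vanishes at the endpoints of the cells, $|\theta|\le1$, and $|\theta|=1$ outside a set of measure at most $(n+1)/M$. Its Lipschitz constant is bounded in terms of $k$ and $M$.

\emph{Step 3: expansion.}
Let $s:=\sqrt{2\gamma^z}\,\theta$, a Lipschitz function with $|s|\le2\sqrt k$. Let
\[
w:=\sigma\dot s\,\mathbf e_{i(t)}+\sigma^2\alpha^z,
\]
where $\mathbf e_i$ is the $i$-th unit vector. Then $w$ is continuous in $z$. Below, the constants in $O(\cdot)$ may depend on $M$ and $\xi_*$, but not on $\xi$, $z$ or $\sigma$. We have $w=O(\sigma)$, so the corresponding trajectory $\tilde x$ of $G^\sigma_{v+w}$ is $x+O(\sigma)$.

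Write $i=i(t)$ and set $y:=e^{-\sigma sF_i}(\tilde x)$. This curve is Lipschitz, and it agrees with $\tilde x$ at the endpoints of the cells. The substitution cancels the term $\sigma\dot sF_i$, and~\eqref{eq:ad} gives
\[
\dot y=G_v(y)+\sigma s[F_i,G_v](y)+\sigma^2E(t,y)+O(\sigma^3),
\]
where $E:=\gamma^z\theta^2B_{i,v}+\sum_j(\alpha_j^zF_j-B_{j,v})$. By Gronwall's inequality, $y=x+\sigma y_1+\sigma^2y_2+O(\sigma^3)$, where $y_1(0)=y_2(0)=0$ and, with all coefficients evaluated along $x$,
\begin{align*}
\dot y_1&=DG_v\,y_1+s[F_i,G_v],\\
\dot y_2&=DG_v\,y_2+E+\tfrac12D^2G_v[y_1,y_1]+sD[F_i,G_v]\,y_1 .
\end{align*}
We have $\Phi(t)y_1(t)=\int_0^ts\,c_i^\xi\,\drv t'$. Since $\gamma^z$ is constant on cells,~\eqref{eq:cancel} shows that $y_1$ vanishes at their endpoints. Thus $y_1(1)=0$ and $\|y_1\|_\infty\le C_0/M$. Since also $\theta^2=1$ outside a set of measure $(n+1)/M$, the second equation gives
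\[
|y_2(1)-\Lambda^\xi(z)|\le C_1/M .
\]
Here $C_0$ and $C_1$ do not depend on $M$, $\xi$ or $z$.

Fix $M$ so large that $C_1/M\le R_*/8$ and~\eqref{eq:Lambda} holds near $\xi_*$. Then choose $\sigma_0$ such that the remainder in the expansion of $y$ is at most $\sigma^2R_*/8$ for $\sigma<\sigma_0$. We obtain
\[
|\tilde x(1)-x(1)-\sigma^2z|\le\sigma^2R_*/2 .
\]
After rescaling $z$ by $\sigma^2$, this is~\eqref{eq:onto} with $R=\sigma^2R_*$.
\end{proof}

We return to the control set $U$. Fix a positive degree, and let $1,\chi_1,\dots,\chi_k$ be a basis of the restrictions to $U$ of the polynomials of at most that degree. By~\ref{H3}, $k\ge1$. By linear independence, there are $u_0,\dots,u_k\in U$ whose images under $\chi=(\chi_1,\dots,\chi_k)$ are affinely independent. Subtracting constants, we arrange that $\sum_j\chi(u_j)=0$.

Every polynomial system has the form $f(x,u)=G_{\chi(u)}(x)$ for such a basis, with degree one in the control-affine case. We call $f$ nondegenerate if its tuple $F$ is. Two systems of this form with smooth tuples are \emph{$C^\infty$-close} if their tuples are close in $C^\infty(\Omega)$.

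\begin{prop}[Tracking and closing]\label{prop:close}
Let $f$ be a nondegenerate polynomial system, and let $\eta>0$. There are a system $f'$, arbitrarily $C^\infty$-close to $f$, and $\delta>0$ such that the following hold for all $\hat f\in\mathfrak L$ with $\|\hat f-f'\|_\infty<\delta$.
\begin{enumerate}[label=(\roman*)]
\item Let $x:[0,1]\to X$ be a trajectory of $f$ with control $m\in\mathcal V_1$. Let $|y_0-x(0)|<\delta$ and $|y_1-x(1)|<\delta$. Then some piecewise constant control $u$ with $\mathsf d_1(u,m)<\eta$ steers $\hat f$ from $y_0$ to $y_1$ in time $1$, along a trajectory within $\eta$ of $x(\cdot)$.
\item Let $m\in\mathcal V$ be admissible for $(f,x_0)$, and let $|y_0-x_0|<\delta$. Then there is a piecewise constant control $u$ with $\mathsf d(u,m)<2\eta$ whose $\hat f$-trajectory $y(\cdot)$ from $y_0$ stays within $\eta$ of $X$, and such that $(y,u)$ is periodic from some time on.
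\end{enumerate}
\end{prop}
\begin{proof}
(i) Let $Q$ be the convex hull of $\chi(U)$, and take $c$ from Lemma~\ref{lem:steer}. Put
\[
f'(x,u):=G^\sigma_{\kappa\chi(u)}(x).
\]
Here $\kappa>1$ is close to $1$, with $2(1-\kappa^{-1})<\eta/2$, and $\sigma$ is then chosen small. The trajectory $x$ solves $\dot x=G_v(x)$ with $v(t)=\int\chi\,\drv m_t\in Q$. Let $R$ and $w^z$ be given by Lemma~\ref{lem:steer}.

For $w\in\R^k$ near $0$, let $\pi(w)$ be the unique probability measure on $\{u_0,\dots,u_k\}$ with $\int\chi\,\drv\pi(w)=w$. It is affine in $w$. For small $\sigma$ we may define
\[
m^z_t:=\kappa^{-1}m_t+(1-\kappa^{-1})\,\pi\big(w^z(t)/(\kappa-1)\big).
\]
Then $\kappa\int\chi\,\drv m_t^z=v(t)+w^z(t)$, so $x^z$ is the $f'$-trajectory of $m^z$. Moreover, $m^z$ is continuous in $z$ and $\mathsf d_1(m^z,m)<\eta/2$. For small $\sigma$ we also have $\|x^z-x\|_\infty<\eta/2$.

We pass to ordinary controls by chattering~\cite{Gamkrelidze}. Take a finite continuous partition of unity $(\psi_j)$ on $U$ with small supports, and a point in each support. Divide $[0,1]$ into short intervals $I$. Given $m'\in\mathcal V_1$, apply these points in turn on each $I$, for the durations $\int_I\int\psi_j\,\drv m'_t\,\drv t$. This defines a continuous map $\Pi:\mathcal V_1\to\mathcal V_1$ whose values are piecewise constant controls. For fine partitions it is uniformly as close to the identity as we wish.

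Let $\varepsilon:=\min\{\eta/4,c\sigma^2/8\}$. By~\ref{C} and the compactness of $X\times\mathcal V_1$, we can choose $\Pi$ so that it moves every control, and every $f'$-trajectory starting in $X$, by less than $\varepsilon$. By Gronwall's inequality, there is $\delta\in(0,\varepsilon)$ such that replacing $(f',x(0))$ by $(\hat f,y_0)$ moves every trajectory on $[0,1]$ by less than $\varepsilon$. None of these choices depends on $x(\cdot)$ or $m$.

Let $\Psi(z)$ be the endpoint of the $\hat f$-trajectory from $y_0$ with control $\Pi m^z$. The map $\Psi$ is continuous, and by~\eqref{eq:onto},
\[
|z-\Psi(z)+y_1|\le R/2+3\varepsilon\le R .
\]
By Brouwer's theorem, $z\mapsto z-\Psi(z)+y_1$ has a fixed point in $\{|z|\le R\}$. There $\Psi(z)=y_1$, and $u=\Pi m^z$ has the required properties.

(ii) Let $x=x(\cdot|x_0,m)$. Since $X$ is compact, there are integers $1\le j<j'$ with $|x(j)-x(j')|<\delta$ and $2^{1-j'}<\eta$. Apply (i) on successive unit intervals to steer $\hat f$ through the points
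\[
y_0,\ x(1),\ x(2),\ \dots,\ x(j'-1),\ x(j).
\]
The states at times $j$ and $j'$ coincide, so the control on $[j,j')$ can be repeated forever. Finally, $\mathsf d(u,m)<\eta+2^{1-j'}<2\eta$.
\end{proof}

We can now prove the theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (a) follows from~\eqref{eq:chain} and Lemma~\ref{lem:dual}.

For (b) and (c), fix $m_*$ in a countable dense subset of $\mathcal V$ and a rational $\rho>0$. We define two subsets of $\mathfrak L\times\R^n$.
\begin{itemize}
\item $\mathcal K$ is the set of pairs $(f,x)$ that have an admissible relaxed control $m$ with $\mathsf d(m,m_*)\le\rho$. By~\ref{C}, it is closed.
\item $\mathcal S$ is the interior of the set of pairs that have an eventually periodic control $u$ with $\mathsf d(u,m_*)<2\rho$.
\end{itemize}
Let $K_f$ and $E_f$ be the sections at $f$ of the closed sets $\mathcal K$ and $\mathcal K\setminus\mathcal S$. They lie in the compact set $X$. So an open set that contains $K_f$, or $E_f$, also contains the corresponding section at all nearby dynamics. By outer regularity of $\nu$, the set
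\[
\mathcal G_\varepsilon:=\{f\in\mathfrak D:\nu(E_f)<\varepsilon\}
\]
is open for every $\varepsilon>0$.

We claim that $\mathcal G_\varepsilon$ is dense. Let $\mathcal O\subset\mathfrak D$ be open and nonempty. By Weierstrass approximation, $\mathcal O$ contains a polynomial system together with all systems sufficiently $C^\infty$-close to it. (In the Lipschitz class, first multiply by a constant slightly less than $1$ and mollify, and then approximate in $C^1$.) By Lemma~\ref{lem:generic}, we may take this system $f$ to be nondegenerate. Choose an open set $O\supset K_f$ and a compact set $Y\subset\Int X$ such that
\[
\nu(O\setminus K_f)+\nu(X\setminus Y)<\varepsilon .
\]

Multiply the field $\zeta$ of~\ref{H4} by a smooth nonnegative function that is supported in $\Int\Omega$, vanishes on $Y$ and equals $1$ near $\partial X$. The new flow moves points forward along orbits of $\zeta$, by a positive amount if they lie on $\partial X$. Its time-$s$ map $h$, for $s>0$, therefore satisfies $h(X)\subset\Int X$. It also preserves $\Omega$ and fixes each point of $Y$.

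Take $s$ small. Then take $\eta<\rho/2$ such that $h$ maps the closed $\eta$-neighborhood of $X$ into $\Int X$, and take $f'$ from Proposition~\ref{prop:close}. In this way $f'':=h_*f'$ can be made arbitrarily $C^\infty$-close to $f$. We may thus assume that $f''\in\mathcal O$ and $K_{f''}\subset O$.

Let $x_0\in K_f\cap Y$, with a corresponding control $m$. If $(\tilde f,y)$ is close to $(f'',x_0)$ in $\mathfrak L\times\R^n$, then $(h^*\tilde f,h^{-1}(y))$ is close to $(f',x_0)$. Proposition~\ref{prop:close}(ii) gives a control $u$ for the latter pair, with $\mathsf d(u,m_*)<2\rho$. The image of its trajectory under $h$ is the $\tilde f$-trajectory from $y$, and it lies in $\Int X$. Hence $u$ is eventually periodic for $(\tilde f,y)$, which shows that $(f'',x_0)\in\mathcal S$. It follows that
\[
E_{f''}\subset(O\setminus K_f)\cup(X\setminus Y),
\]
so $f''\in\mathcal G_\varepsilon\cap\mathcal O$. This proves the claim.

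The intersection of the sets $\mathcal G_\varepsilon$ over all $m_*$, $\rho$ and rational $\varepsilon>0$ is residual. For $f$ in this intersection, let $X_f$ be the complement in $X$ of the union of the countably many sets $E_f$. It is a $G_\delta$ set of full $\nu$-measure, and it does not depend on $g$ or $\lambda$.

Let $x_0\in X_f$ and $(f_j,x_j)\to(f,x_0)$. Write $V^R_j$ and $V_j^{\per}$ for the values formed with $(f_j,x_j)$. By~\ref{C}, limits of admissible relaxed controls are admissible, and
\[
\liminf_jV_j^R\ge V_X^R(x_0).
\]
Conversely, let $m$ be admissible for $(f,x_0)$. For each rational $\rho>0$ choose $m_*$ within $\rho$ of $m$. Then $(f,x_0)$ lies in $\mathcal K$, and hence in the open set $\mathcal S$. So for large $j$ the pair $(f_j,x_j)$ has an eventually periodic control within $3\rho$ of $m$. Letting $\rho\to0$, using~\ref{C} and minimizing over $m$, we get
\[
\limsup_jV_j^{\per}\le V_X^R(x_0).
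\]
If no admissible $m$ exists, this inequality is trivial. With~\eqref{eq:chain} and (a), the two inequalities prove (c). The constant sequence $(f_j,x_j)=(f,x_0)$ gives (b).
\end{proof}

\section{Moment-s.o.s. Relaxations and Examples}
Semidefinite relaxations need polynomial data, so other dynamics must first be approximated. Part (c) of Theorem~\ref{thm:main} shows that this step is generically harmless, despite the state constraint and the infinite horizon.

\begin{ass}[Polynomial constraints and cost]\label{ass:poly}
The cost $g$ is a polynomial, and $X\times U=\{q_1\ge0,\dots,q_N\ge0\}$ for polynomials $q_i$, one of which has the form $R^2-|(x,u)|^2$.
\end{ass}

For polynomial $f$, let $\mathcal J^*_d(f,x_0)$ be the supremum of $\phi(x_0)$ over polynomials $\phi$ of degree at most $2d$ such that $g-A\phi=s_0+\sum_is_iq_i$. Here the $s_i$ are sums of squares (s.o.s.), and each term has degree at most $2d$. This is the s.o.s. side of the hierarchy in~\cite{LHPT,KSML}.

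\begin{cor}
Let Assumption~\ref{ass:poly} hold, and let $f$ and $x_0$ be as in Theorem~\ref{thm:main}(b). For any polynomial systems $f_j$ that converge to $f$ uniformly on $\Omega\times U$,
\[
\lim_{j\to\infty}\lim_{d\to\infty}\mathcal J_d^*(f_j,x_0)=V_X(x_0)=V_X^{\per}(x_0).
\]
\end{cor}
\begin{proof}
Fix $j$. Approximate a dual feasible function in $C^1$ by a polynomial and subtract a small constant, so that $g-A\phi>0$ on $X\times U$. By Putinar's theorem~\cite{Putinar}, such a polynomial has the required representation for large $d$. The inner limit is therefore the dual value for $f_j$, and Theorem~\ref{thm:main}(c) applies.
\end{proof}

We conclude with three examples. The first shows that some dynamics must be excluded in Theorem~\ref{thm:main}(b). Let $X=[0,1]\times[-1,1]^2$, $U=\{-1,1\}^2$ and
\[
\dot x_1=x_1+x_2^2+\beta(x_3)u_2,\quad\dot x_2=u_1,\quad\dot x_3=-x_3,
\]
where $\beta$ is smooth, zero for $x_3\le1/2$ and positive otherwise. The term with $\beta$ vanishes after time $\ln2$, and an ordinary control has $x_2\ne0$ almost everywhere. So $x_1$ leaves $[0,1]$, and $V_X\equiv+\infty$. If $x_3(0)>3/4$ and $(x_1,x_2)$ is initially small, a relaxed control can move $(x_1,x_2)$ along a segment to the origin and hold it there. Thus $\mathcal J<\infty$ on an open set.

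The second example shows that, for the periodic conclusion, genericity cannot be replaced by analyticity or a Lie algebra rank condition. Following~\cite{ISW,ISW2}, take $\dot x_1=x_2^2$ and $\dot x_2=u\in\{-1,1\}$, with $X=[-1,1]^2$. The coordinate $x_1$ increases strictly along ordinary trajectories, so $V_X^{\per}\equiv+\infty$. However, $\mathcal J$ is finite near the origin.

The third example shows that some initial states must be excluded even for generic dynamics. Let $P(y):=y^2(1-y)^2$ and
\begin{gather*}
f(x,u)=(x_1+P(x_2),\,u),\qquad g(x,u)=x_2^2,\\
X=[-50,50]^2,\qquad U=\{-1,1\}.
\end{gather*}

\begin{prop}[A structurally stable gap]\label{prop:gap}
For every $\lambda>0$ there is $c>0$ such that each system $\tilde f$ sufficiently $C^2$-close to $f$ has an arc $\Gamma\subset\Int X$ on which
\[
\mathcal J(x_0)+c\le V_X(x_0)<\infty .
\]
\end{prop}
\begin{proof}
\emph{The arc.}
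Write $\tilde f(\cdot,\pm1)=b_\pm\cdot(\varphi_\pm,\pm1)$, where the scalar functions $b_\pm$ and $\varphi_\pm$ are $C^2$-close to $1$ and to $x_1+P(x_2)$, respectively. Let $\Delta:=\varphi_++\varphi_-$. For $\tilde f=f$, the origin is a solution with invertible Jacobian of
\[
\Delta=0,\qquad\varphi_-\partial_1\Delta-\partial_2\Delta=0 .
\]
So for $\tilde f$ near $f$ there is a solution $\bar x$ near the origin. On $I:=[-1/4,3/4]$, let $\gamma$ solve $\gamma'(y)=-\varphi_-(\gamma(y),y)$ with $\gamma(\bar x_2)=\bar x_1$. Put $\omega(y):=\Delta(\gamma(y),y)$. Then $\omega(\bar x_2)=\omega'(\bar x_2)=0$. As $\tilde f\to f$, these functions converge in $C^2$ to
\[
\gamma_0(y)=-\int_0^ye^{-t}P(y-t)\,\drv t
\]
and $\omega_0=2(\gamma_0+P)=-2\gamma_0'$.

We have $\omega_0''(0)=4$, and $\omega_0>0$ on $I\setminus\{0\}$. Indeed, $\gamma_0>0$ for $y<0$, while $|\gamma_0|\le yP(y)$ on $(0,1/2]$ and $|\gamma_0|\le1/30<9/256\le P$ on $[1/2,3/4]$. Hence $\omega>0$ on $I\setminus\{\bar x_2\}$. Define
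\[
\Gamma:=\{(\gamma(y),y):0.6\le y\le0.7\}.
\]
From a point of $\Gamma$, the control $-1$ leads to $\bar x$. The two velocities point in opposite directions there, so a relaxed control keeps the state at $\bar x$. As $\tilde f\to f$, the cost of this process tends, uniformly in $y$, to $c_0(y):=\int_0^ye^{-\lambda t}(y-t)^2\,\drv t$.

\emph{Finiteness.}
For $f$ itself, the control $+1$ leads from $(\gamma_0(y),y)$ to $(-\xi,1)$, where
\[
\xi=-e^{1-y}\Big(\gamma_0(y)+\int_0^{1-y}e^{-t}P(y+t)\,\drv t\Big).
\]
Since $P(y+t)\le P(y-t)$ for $0\le t\le1-y<y$, we have $0<\xi\le e^{0.4}/30<0.05$. From this point, go up to $x_2=1+\tau$ and back down to $x_2=1$. For small $\tau>0$ the excursion decreases $x_1$. For $\tau=1$ it ends with $x_1>0$, because $\int_0^1e^{-t}P(1+t)\,\drv t\ge1/(3e)>\xi$. All excursions with $\tau\le1$ lie in $\Int X$. These strict inequalities persist for $\tilde f$, uniformly in $y$. So some intermediate $\tau$ gives a closed loop, and $V_X<\infty$ on $\Gamma$.

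\emph{The gap.}
Suppose that no $c$ works. Then there are systems $\tilde f\to f$, points of their arcs with second coordinates tending to some $y$, and admissible ordinary controls whose costs have upper limit at most $c_0(y)$. Any locally uniform limit of the functions $x_2(\cdot)$ is $1$-Lipschitz, starts at $y$ and has cost at most $c_0(y)$. It must be $\max\{y-t,0\}$. So, far along the sequence, $x_2\in I$ on $[0,1]$, and $x_2(1)\to0$.

As long as $x_2\in I$, the function $z:=x_1-\gamma(x_2)$ satisfies
\[
\dot z=\alpha(t)z+\omega(x_2)\max\{\dot x_2,0\},\qquad z(0)=0,
\]
with $1/2\le\alpha(t)\le2$. This follows from the mean value theorem in $x_1$, applied separately for $u=1$ and $u=-1$. In particular, $z\ge0$.

Suppose that $|x_2|<1/4$ for all $t\ge1$. Then $u=1$ on a set of positive measure. Moreover, $x_2\ne\bar x_2$ almost everywhere, because $\dot x_2\ne0$ almost everywhere. So $z$ becomes positive and grows exponentially, which is impossible in $X$.

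Hence there is a first time $t_*>1$ with $|x_2(t_*)|=1/4$. If $x_2(t_*)=-1/4$, then $x_1(t_*)\ge\gamma(-1/4)$, which tends to $\gamma_0(-1/4)>0$. If $x_2(t_*)=1/4$, then
\[
x_1(t_*)\ge\gamma(1/4)+\int_{x_2(1)}^{1/4}\omega(s)\,\drv s\to-\gamma_0(1/4)>0 .
\]
In both cases $x_1(t_*)$ is bounded below by a positive constant. Since $\dot x_1\ge x_1-\|\tilde f-f\|_\infty$ in $X$, the trajectory leaves $X$. This contradicts admissibility.
\end{proof}

The discount factor in Proposition~\ref{prop:gap} is arbitrary. For large $\lambda$, these problems satisfy all hypotheses of~\cite[Thm.~III.1]{KSML} except the absence of a relaxation gap, which fails on an open set of dynamics. For generic members of that same open set, Theorem~\ref{thm:main} gives equivalence at almost every initial state.

\end{document}
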